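\documentclass[10pt,twocolumn,twoside]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{assum}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem*{claim}{Equivalence Claim}

\newcommand{\A}{\mathbf{A}}
\newcommand{\HV}{\mathrm{HV}}
\newcommand{\AV}{\mathrm{AV}}
\newcommand{\W}{\mathrm{W}}

\begin{document}
\title{Priority Assignment in Mixed Autonomy Ride-Sharing Networks: A Counterexample and a Corrected Equivalence Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the model of Wei, Pedarsani and Coogan for a ride-sharing platform that uses both human-driven vehicles (HVs) and autonomous vehicles (AVs). Their main theorem asserts that offering rides to HVs first and offering them to AVs first lead to the same optimal solutions and the same optimal profit. We show that this is false as stated, already on a network with three locations. We then determine the positive costs for which it is true. Let $\beta\in(0,1)$ be the probability that a driver stays for another period, and let $k>0$ be the cost of an AV relative to a driver. If $k\le 1/(2-\beta)$ or $k\ge1$, the assertion holds on every strongly connected network, and it extends to proportional assignment. The proof is a short count of vehicles and needs neither concavity nor duality. For every other pair $(\beta,k)$, we construct a directed cycle with uniformly distributed willingness to pay on which the optimal profits differ. Lastly, for star-to-complete networks with unit rider masses and willingness to pay uniform on $[0,1]$, we prove that the optimal profits agree for all positive costs.
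\end{abstract}

\section{Introduction}
\label{sec:intro}

A ride-sharing platform that operates autonomous vehicles (AVs) alongside human-driven vehicles (HVs) has to decide which type gets a rider when both are waiting. The decision determines where each type is in the next period, and so it may affect what the fleet costs.

Bimpikis, Candogan and Saban \cite{BCS} introduced a steady-state model of spatial pricing with human drivers. AVs were added to it in \cite{WRPC}. Wei, Pedarsani and Coogan \cite{WPC} then compared three rules: HV priority, AV priority, and weighted priority, which shares riders in proportion to the vehicles present. Their main theorem \cite[Theorem 3]{WPC} says that the first two rules have the same optimal solutions for all costs and all strongly connected networks, provided revenue is concave. Their Theorem 4 adds the third rule. The argument passes through two auxiliary convex programs, their KKT conditions, and four structural lemmas. In a different model, with queueing drivers and a fixed commission rate, Gao \emph{et al.} \cite{GWDC} show that dispatching AVs first can be suboptimal. We know of no other proof of the theorem in \cite{WPC} and of no earlier counterexample to it.

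This paper set out to simplify the proof of that theorem. No proof at full strength is possible, because the theorem is false, so we correct the statement and give a simple proof of the correction. Write $\beta$ for the retention probability of drivers and $k$ for the ratio of the per-period cost of an AV to that of a driver. The outcome depends on whether
\begin{equation}
\label{eq:window}
\frac{1}{2-\beta}<k<1 .
\end{equation}
For positive costs and strongly connected networks, our findings are these.
1) When \eqref{eq:window} fails, the three rules have the same optimal solutions, whether or not revenue is concave.
2) There is a three-location instance, satisfying every hypothesis of \cite[Theorems 3 and 4]{WPC}, on which HV priority earns strictly more than the other two rules.
3) For every $(\beta,k)$ satisfying \eqref{eq:window}, there is an instance satisfying those hypotheses on which AV priority earns strictly more than the other two. Hence the parameter range in 1) cannot be enlarged, and none of the rules is always best.
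4) On the star-to-complete networks of the case study in \cite{WPC}, with unit rider masses and willingness to pay uniform on $[0,1]$, the three optimal profits agree even under \eqref{eq:window}.

Our proofs rely on no result from the papers above, but some ideas come from them. The conclusion that AVs are unnecessary for $k>1$ is stated in \cite[Proposition 1]{WPC}. The observation that an exiting driver saves the platform an empty return trip appears in \cite[Section VII]{WPC}, and our lower threshold quantifies it. The counterexamples are certified by standard weak duality, with location multipliers of the kind used in \cite{BCS} and \cite{WPC}.

Section \ref{sec:model} sets up the model and states the claim in question. Section \ref{sec:relation} proves the corrected theorem, and Section \ref{sec:counter} gives the counterexamples. Section \ref{sec:star} treats star-to-complete networks, and Section \ref{sec:conclusion} concludes.

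\section{Problem Formulation}
\label{sec:model}

\subsection{Model Definition}

The model is that of \cite{WPC}.

\underline{\emph{Riders.}} There are $n\ge2$ locations. In each period a mass $\theta_i$ of potential riders appears at $i$, and a fraction $\alpha_{ij}$ of them want to go to $j$. The matrix $\A=[\alpha_{ij}]$ is row stochastic with zero diagonal. Willingness to pay has a continuous distribution function $F$ with support $[0,\bar p]$. A price $p_i$ therefore produces the demand $d_i=\theta_i(1-F(p_i))$.

\underline{\emph{HVs.}} A mass $x_i$ of HVs is present at $i$, of which $y_{ij}$ get no rider and move to $j$. After each period a fraction $\beta\in(0,1)$ of drivers remains. A mass $\delta_i$ of new drivers enters at $i$, each at a lifetime cost $\omega>0$.

\underline{\emph{AVs.}} A mass $z_i$ of AVs is present at $i$, of which $r_{ij}$ get no rider and move to $j$. AVs never exit, and each costs $s>0$ per period.

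Vehicles that get no rider are called \emph{idle}. We put $w=(1-\beta)\omega$ and $k=s/w$. The following is assumed throughout.

\begin{assum}
\label{as:conn}
Every $\theta_i$ is positive, and the directed graph of $\A$ is strongly connected.
\end{assum}

It is convenient to describe steady states before choosing a priority rule.

\begin{definition}
A \emph{plan} is a nonnegative tuple $(p,\delta,x,y,z,r)$ for which the masses of HV rides and AV rides,
\begin{equation}
\label{eq:rides}
h_i=x_i-\sum_j y_{ij},\qquad a_i=z_i-\sum_j r_{ij},
\end{equation}
are nonnegative and satisfy $h_i+a_i=d_i$ and
\begin{align}
\label{eq:x} x_i&=\beta\Big[(\A^Th)_i+\sum_j y_{ji}\Big]+\delta_i,\\
\label{eq:z} z_i&=(\A^Ta)_i+\sum_j r_{ji}
\end{align}
for all $i$. Its \emph{cost} is $C=\omega\sum_i\delta_i+s\sum_i z_i$, and its \emph{profit} is $\sum_i p_id_i-C$.
\end{definition}

Let $X=\sum_i x_i$ and $Z=\sum_i z_i$ be the fleet sizes. Summing \eqref{eq:x} gives $\sum_i\delta_i=(1-\beta)X$, so
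\begin{equation}
\label{eq:cost}
C=wX+sZ .
\end{equation}

\subsection{Priority Assignments}

The three rules require, at every location $i$,
\begin{align*}
&\text{HV priority:} && h_i=\min\{x_i,d_i\},\\
&\text{AV priority:} && a_i=\min\{z_i,d_i\},\\
&\text{weighted priority:} && h_i(x_i+z_i)=d_ix_i .
\end{align*}
Let $P_\HV$, $P_\AV$ and $P_\W$ be the problems of maximizing profit over the plans that obey the respective rule, and let $\phi_\HV$, $\phi_\AV$ and $\phi_\W$ be their values. Eliminating $h$ and $a$ turns $P_\HV$ and $P_\AV$ into problems (13) and (17) of \cite{WPC}. Likewise, $P_\W$ is the weighted problem of \cite[Theorem 4]{WPC}, with the denominator cleared so that it is also defined at a location with no vehicles.

All three values are attained. Indeed, prices above $\bar p$ can be lowered to $\bar p$ with no effect, and the empty plan with all prices equal to $\bar p$ obeys every rule and earns zero. By \eqref{eq:cost}, the plans with prices at most $\bar p$ and nonnegative profit form a compact set, and each rule is a closed condition.

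The statement at issue, \cite[Theorem 3]{WPC}, is the following.

\begin{claim}
If Assumption \ref{as:conn} holds and $q\mapsto qF^{-1}(1-q)$ is concave, then for all $\beta$, $\omega$ and $s$ the problems $P_\HV$ and $P_\AV$ have the same optimal solutions. In particular, $\phi_\HV=\phi_\AV$.
\end{claim}

Theorem 4 of \cite{WPC} extends the claim to $P_\W$ when $\min\{w,s\}<\bar p$.

\section{Equivalence of the Priority Assignments for Low and High AV Costs}
\label{sec:relation}

Call a plan \emph{neutral} if $x=0$, or $z=0$, or $y=r=0$. In a neutral plan either only one type of vehicle exists or every vehicle has a rider, so such a plan obeys all three rules. We show that, when \eqref{eq:window} fails, every other plan is beaten by a fleet of a single type. The only preparation is a formula for the number of vehicles that given rides require.

\begin{lemma}
\label{lem:fleet}
Fix prices $p$ and vectors $h,a\ge0$ with $h+a=d$. There is a plan with these prices and rides in which, for all $i$,
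\begin{equation}
\label{eq:fleet}
x_i=\max\{h_i,\beta(\A^Th)_i\},\quad z_i=\max\{a_i,(\A^Ta)_i\}.
\end{equation}
No plan with these rides has a smaller $x_i$ or $z_i$.
\end{lemma}

\begin{proof}
The last assertion is immediate from \eqref{eq:rides}--\eqref{eq:z}. For the first, define $x$ by \eqref{eq:fleet} and put $e=x-h\ge0$ and $g=x-\beta\A^Th\ge0$. Then $\sum_i g_i-\sum_i e_i=(1-\beta)\sum_i h_i\ge0$. Set
\begin{equation}
\label{eq:route}
y_{ij}=e_i\,g_j\Big/\sum_l g_l ,
\end{equation}
or $y=0$ if $g=0$, in which case $e=0$ as well. Then $\sum_j y_{ij}=e_i$ and $\sum_j y_{ji}\le g_i$, so $\delta_i=g_i-\beta\sum_j y_{ji}$ is nonnegative and \eqref{eq:x} holds. The same construction with $(a,1)$ in place of $(h,\beta)$ defines $r$. In that case $e$ and $g$ have equal sums, so $\sum_j r_{ji}=g_i$, which is \eqref{eq:z}.
\end{proof}

\begin{thm}
\label{thm:main}
Under Assumption \ref{as:conn}, suppose that $k\ge1$ or $k\le1/(2-\beta)$. Then $P_\HV$, $P_\AV$ and $P_\W$ have the same optimal solutions, namely the most profitable neutral plans. In particular, $\phi_\HV=\phi_\AV=\phi_\W$.
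\end{thm}

\begin{proof}
Neutral plans are feasible for all three problems. It therefore suffices to take any plan that is not neutral and find a strictly cheaper neutral plan with the same prices.

So let $x\ne0$, $z\ne0$ and $(y,r)\ne(0,0)$. Put $b=\A^Td$. By Lemma \ref{lem:fleet}, the demand $d$ can be served by $\sum_i\max\{d_i,\beta b_i\}$ HVs alone, or by $\sum_i\max\{d_i,b_i\}$ AVs alone.

Let $t_i=(\A^Th)_i+\sum_j y_{ji}$ be the mass of HVs that reach $i$ before exits. Then $\sum_i t_i=X$, and \eqref{eq:x} and \eqref{eq:z} give
\begin{equation}
\label{eq:t}
x_i=\beta t_i+\delta_i,\qquad t_i+z_i\ge b_i+\sum_j y_{ji}.
\end{equation}
We also use two consequences of strong connectivity. If $r=0$, then $z=\A^Tz$, so positivity spreads along every edge and all $z_i>0$. If $y=0$, then $x\ge\beta\A^Tx$, so in the same way all $x_i>0$, and hence all $t_i=(\A^Tx)_i>0$.

\underline{Case 1:} $k\ge1$. Put $M_i=x_i+z_i$. By \eqref{eq:rides} and \eqref{eq:t},
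\[
M_i-d_i=\sum_j(y_{ij}+r_{ij}),\qquad M_i-\beta b_i\ge(1-\beta)z_i .
\]
Both right-hand sides are nonnegative. Both are positive for some $i$: take $i$ with some $r_{ij}>0$ if $r\ne0$, and with some $y_{ij}>0$ otherwise. Thus the HV-only plan costs strictly less than
\[
w\sum_i M_i=wX+wZ\le C .
\]

\underline{Case 2:} $k\le1/(2-\beta)$. Put $M_i=x_i+z_i+(1-\beta)t_i$, which equals $t_i+z_i+\delta_i$. By \eqref{eq:rides} and \eqref{eq:t},
\[
M_i-d_i\ge(1-\beta)t_i,\qquad M_i-b_i\ge\delta_i+\sum_j y_{ji}.
\]
Both right-hand sides are nonnegative. Both are positive for some $i$: take $i$ with some $y_{ji}>0$ if $y\ne0$, and otherwise with $\delta_i>0$, which is possible because $X>0$. Thus the AV-only plan costs strictly less than
\[
s\sum_i M_i=(2-\beta)sX+sZ\le C . \qedhere
\]
\end{proof}

The factor $2-\beta$ has a direct meaning. An AV can copy a driver's moves, and when the driver exits, it spends one extra period traveling to where the next driver would have entered. Replacing $X$ drivers therefore takes at most $X+(1-\beta)X$ AVs.

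The same count limits the effect of the rule under \eqref{eq:window}.

\begin{cor}
Suppose \eqref{eq:window} holds. For every plan of cost $C$, there is a plan with the same prices that obeys all three rules and costs at most $\sqrt{2-\beta}\,C$.
\end{cor}

\begin{proof}
In each case above, the two lower bounds on $M_i$ hold for every plan and every $k$. So the HV-only plan costs at most $wX+wZ\le C/k$, and the AV-only plan costs at most $(2-\beta)sX+sZ\le k(2-\beta)C$. The smaller of these two bounds is at most their geometric mean.
\end{proof}

\section{Counterexamples for Intermediate AV Costs}
\label{sec:counter}

In this section $F(p)=p/\bar p$ on $[0,\bar p]$, so that $qF^{-1}(1-q)=\bar p\,q(1-q)$ is concave. Each instance below is a directed cycle, meaning that $\alpha_{i,i+1}=1$ with indices modulo $n$, and has $s<\bar p$. All hypotheses of \cite[Theorems 3 and 4]{WPC} are therefore met.

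\subsection{An Upper Bound on Profit}

Given $\lambda\in[0,w]^n$ and $\mu\in[0,s]^n$, define
\[
H_i=w-\lambda_i+\beta(\A\lambda)_i,\qquad G_i=s-\mu_i+(\A\mu)_i,
\]
and $\pi_i=\min\{H_i,G_i\}$. For a plan, let
\begin{align*}
\Delta={}&\sum_i\big[(H_i-\pi_i)h_i+(G_i-\pi_i)a_i+\lambda_i\delta_i\big]\\
&+\sum_{i,j}\big[(w-\lambda_i+\beta\lambda_j)y_{ij}+(s-\mu_i+\mu_j)r_{ij}\big].
\end{align*}
Every term of $\Delta$ is nonnegative. Call the plan \emph{tight} if $\Delta=0$ and $p_i=(\bar p+\pi_i)/2$ for all $i$.

\begin{lemma}
\label{lem:bound}
Let $F$ be uniform on $[0,\bar p]$ with $\bar p>\max_i\pi_i$. Then every plan has profit at most
\[
\Phi=\sum_i\frac{\theta_i(\bar p-\pi_i)^2}{4\bar p},
\]
with equality if and only if it is tight. A tight plan has demands $d_i=\theta_i(\bar p-\pi_i)/(2\bar p)$.
\end{lemma}

\begin{proof}
Write $wX=\sum_i(w-\lambda_i)x_i+\sum_i\lambda_ix_i$. Using \eqref{eq:rides} in the first sum and \eqref{eq:x} in the second gives
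\[
wX=\sum_i(H_ih_i+\lambda_i\delta_i)+\sum_{i,j}(w-\lambda_i+\beta\lambda_j)y_{ij}.
\]
In the same way, $sZ=\sum_iG_ia_i+\sum_{i,j}(s-\mu_i+\mu_j)r_{ij}$. Hence $C=\sum_i\pi_id_i+\Delta$, and the profit equals
\[
\sum_i\theta_i(p_i-\pi_i)\max\{1-p_i/\bar p,0\}-\Delta .
\]
The $i$th summand has its unique maximum at $p_i=(\bar p+\pi_i)/2$, and the lemma follows.
\end{proof}

Since optimal values are attained, a rule has value $\Phi$ if some tight plan obeys it, and a strictly smaller value otherwise.

\subsection{A Network That Favors HV Priority}

\begin{thm}
\label{thm:hv}
On the directed cycle $1\to2\to3\to1$, let
\[
\beta=\tfrac12,\quad \omega=28,\quad s=10,\quad \theta=(378,14,2),
\]
and let $F$ be uniform on $[0,21]$. Then $\phi_\HV=39$, whereas $\phi_\AV<39$ and $\phi_\W<39$. In particular, the Equivalence Claim is false.
\end{thm}

\begin{proof}
Here $w=14$. Take $\lambda=(0,12,14)$ and $\mu=(0,10,10)$. Then $H=\pi=(20,9,0)$, $G=(20,10,0)$ and $\Phi=39$. Tight plans have $p=(\frac{41}2,15,\frac{21}2)$ and $d=(9,4,1)$.

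\underline{Step 1}: HV priority attains $\Phi$. At these prices, let
\[
x=(8,4,2),\quad z=(1,1,0),\quad y_{31}=r_{21}=1,\quad \delta_1=7,
\]
with all other entries zero. Then $h=(8,4,1)$ and $a=(1,0,0)$, equations \eqref{eq:x} and \eqref{eq:z} hold, and $h_i=\min\{x_i,d_i\}$ for each $i$. The revenue is $255$ and the cost is $28\cdot7+10\cdot2=216$, so the profit is $39$.

\underline{Step 2}: The other rules do not. Consider any tight plan. The variables $a_2$, $\delta_2$, $y_{2j}$ and $y_{j2}$ have positive coefficients in $\Delta$, so they vanish. Hence $x_2=h_2=d_2=4$, and \eqref{eq:x} gives $h_1=8$. Therefore $a_1=1$, and \eqref{eq:z} gives $z_2\ge1$. Location $2$ thus has riders and AVs, but $a_2=0$. This violates both AV priority and weighted priority.
\end{proof}

The example also locates the error in \cite{WPC}. The proof of Theorem 3 there deduces from Lemmas 4 and 6 that an optimum using both types of vehicle has $y=r=0$. The optimum in Step 1 uses both types at location $1$ and has idle vehicles of both types. The proofs of those lemmas merge the locations into two groups and then apply the optimality conditions of a two-location network. However, the fraction of rides passing from one group to the other depends on how rides are distributed within the group, and it can differ between HVs and AVs. The merged system need not be an instance of the model.

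\subsection{Networks That Favor AV Priority}

Next we show that Theorem \ref{thm:main} covers every choice of $\beta$, $\omega$ and $s$ for which the Equivalence Claim holds on all networks.

\begin{thm}
\label{thm:av}
Let $\beta$, $\omega$ and $s$ satisfy \eqref{eq:window}, and let $F$ be uniform on $[0,\bar p]$ with $\bar p>2s$. Then there are a directed cycle and positive rider masses $\theta_i$ for which $\phi_\AV>\max\{\phi_\HV,\phi_\W\}$.
\end{thm}

\begin{proof}
\underline{Step 1}: We construct the instance. Put $\tau=(w-s)/(1-\beta)$. Condition \eqref{eq:window} gives $0<\tau<s<w$. Choose an integer $m\ge2$ so large that
\[
\eta=s-\tau-\beta^{m-1}(w-\tau)>0,
\]
and note that $\eta<s$. Choose an integer $L\ge1$ with $\eta/L<w-s$. On the directed cycle with $n=m+L$ locations, define
\[
(\lambda_i,\mu_i)=
\begin{cases}
(0,\ \eta) & i=1,\\
(\tau+\beta^{m-i}(w-\tau),\ s) & 2\le i\le m,\\
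(0,\ (i-m-1)\eta/L) & m<i\le n.
\end{cases}
\]
Then $\lambda\in[0,w]^n$ and $\mu\in[0,s]^n$. Using $w=s+(1-\beta)\tau$, we find
\[
(H_i,G_i)=
\begin{cases}
(2s-\eta,\ 2s-\eta) & i=1,\\
(s,\ s) & 2\le i<m,\\
(0,\ 0) & i=m,\\
(w,\ s+\eta/L) & m<i\le n.
\end{cases}
\]
Thus $\pi_i=G_i<\bar p$ for all $i$, and $H_i>\pi_i$ exactly when $i>m$. Let $d_i=1+\beta^{i-m}$ for $i<m$ and $d_i=1$ for $i\ge m$. Set $\theta_i=2\bar p\,d_i/(\bar p-\pi_i)$, so that tight plans have these demands.

\underline{Step 2}: AV priority attains $\Phi$. At the prices $p_i=(\bar p+\pi_i)/2$, let $z_i=1$ for all $i$, let $x_i=\beta^{i-m}$ for $i\le m$, and let $y_{m1}=1$ and $\delta_1=\beta^{1-m}-\beta$, with all other entries zero. Then $a_i=1$ for all $i$, while $h_i=\beta^{i-m}$ for $i<m$ and $h_i=0$ for $i\ge m$. Equations \eqref{eq:x} and \eqref{eq:z} hold, and $a_i=\min\{z_i,d_i\}$. Since $\lambda_1=0$ and $\lambda_m=w$, we have $\Delta=0$.

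\underline{Step 3}: The other rules do not. In any tight plan, $h_{m+1}$ and all $y_{m+1,j}$ vanish, because their coefficients in $\Delta$ are positive. So $x_{m+1}=0$, and \eqref{eq:x} forces $h_m=0$. It follows that $a_m=a_{m+1}=1$.

Moreover, $r_{ij}>0$ requires $\mu_i=s$ and $\mu_j=0$, hence $i\ne m+1$ and $j=m+1$. By \eqref{eq:rides} and \eqref{eq:z},
\[
1=a_{m+1}=z_{m+1}=1+\sum_i r_{i,m+1},
\]
so $r=0$. Then $a_{m-1}=z_m=a_m=1$, which gives $h_{m-1}=1/\beta$ and $x_m\ge1$. Location $m$ thus has riders and HVs, but $h_m=0$. This violates both HV priority and weighted priority.
\end{proof}

For example, let $\beta=\frac12$, $\omega=20$, $s=8$ and $\bar p=18$. We may take $m=2$ and $L=1$, which gives a three-location cycle with $\theta=(36,2,4)$, $\pi=(15,0,9)$ and $d=(3,1,1)$. AV priority earns $72-54=18$, and each of the other rules earns less.

\section{Equal Profits for Star-to-Complete Networks}
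\label{sec:star}

The case study in \cite{WPC} uses the following family from \cite{BCS}. There the equality of profits is correct even under \eqref{eq:window}.

\begin{definition}
A \emph{star-to-complete} network has $n\ge3$ locations, a hub $1$ and leaves $2,\dots,n$. For some $c\in[\frac1{n-1},1]$ and all distinct leaves $i,j$,
\[
\alpha_{1i}=\frac1{n-1},\qquad \alpha_{i1}=c,\qquad \alpha_{ij}=\frac{1-c}{n-2}.
\]
\end{definition}

\begin{thm}
\label{thm:star}
On a star-to-complete network with all $\theta_i=1$ and $F$ uniform on $[0,1]$, we have $\phi_\HV=\phi_\AV=\phi_\W$ for all $\beta\in(0,1)$ and $\omega,s>0$.
\end{thm}

\begin{proof}
By Theorem \ref{thm:main} we may assume \eqref{eq:window}, so that $w<2s$. We maximize profit over all plans, with no rule imposed, and show that each rule reaches this maximum.

By Lemma \ref{lem:fleet}, the problem is to maximize $\sum_i d_i(1-d_i)-wX-sZ$ over $h,a\ge0$ with $d_i=h_i+a_i\le1$, where $x$ and $z$ are given by \eqref{eq:fleet}. The objective is continuous, concave, and invariant under permutations of the leaves. By averaging, there is a maximizer with $h$ and $a$ constant on the leaves.

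For a vector $v$ that is constant on the leaves, put $D(v)=v_1-(n-1)c\,v_2$. Then
\[
(\A^Tv)_1=v_1-D(v),\qquad (\A^Tv)_2=v_2+\frac{D(v)}{n-1}.
\]
Consequently $Z=\sum_i a_i+|D(a)|$, and AVs are idle at the leaves only if $D(a)>0$. HVs are idle at the hub only if $D(h)<0$, and the mass of idle HVs at each leaf is $\max\{\beta D(h)/(n-1)-(1-\beta)h_2,\,0\}$. Below, $\varepsilon>0$ is small.

\underline{Step 1}: We show $D(h)+D(a)\le0$. Otherwise $d_1>(n-1)c\,d_2\ge d_2$, and one type has $D>0$. For that type, remove $\varepsilon$ rides at the hub and add $\varepsilon/(n-1)$ at each leaf. Its total number of rides is unchanged, and by the formulas above its idle mass does not grow. Revenue grows by $2(d_1-d_2)\varepsilon+O(\varepsilon^2)$, a contradiction.

\underline{Step 2}: We show $D(a)\le0$ and $D(h)\le0$. If $D(a)>0$, then $D(h)<0$. Passing $\varepsilon$ hub rides from AVs to HVs then lowers $Z$ by $2\varepsilon$ and raises $X$ by at most $\varepsilon$, which lowers the cost because $w<2s$. If $D(h)>0$, then $D(a)<0$. Passing $\varepsilon$ hub rides from HVs to AVs then leaves $Z$ unchanged and lowers $X$ by at least $\varepsilon$. Both contradict optimality.

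\underline{Step 3}: We impose a rule. Take the plan of Lemma \ref{lem:fleet}. By Step 2 no vehicle is idle at a leaf, so all three rules hold at the leaves. If a type is idle at the hub, its vector $g$ in \eqref{eq:route} vanishes at the hub and is constant on the leaves. Hence
\begin{equation}
\label{eq:hub}
y_{1j}=\alpha_{1j}(x_1-h_1),\qquad r_{1j}=\alpha_{1j}(z_1-a_1).
\end{equation}
The total flows from the hub to $j$ are therefore $\alpha_{1j}x_1$ and $\alpha_{1j}z_1$, whatever $h_1$ and $a_1$ are. Keep $p,\delta,x,z$, split $d_1=h_1+a_1$ as the chosen rule prescribes, and redefine $y_{1j}$ and $r_{1j}$ by \eqref{eq:hub}. These are nonnegative because $d_1\le x_1+z_1$. The result is a plan with the same profit that obeys the rule.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

The equivalence of HV priority and AV priority asserted in \cite{WPC} fails in general, and either rule can be strictly better on three locations. For positive costs, it holds on all strongly connected networks exactly when $k\le1/(2-\beta)$ or $k\ge1$. In that range it follows from comparing a mixed fleet with the two single-type fleets, and it includes weighted priority. The equality of profits also holds for all positive costs in the star-to-complete setting of Theorem \ref{thm:star}.

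We make no claim about the convex reformulations in \cite[Theorems 1 and 2]{WPC} or the thresholds in \cite[Theorem 5]{WPC}. A description of all networks on which the three profits agree under \eqref{eq:window} is left for future work.

\end{document}
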